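# The adaptive Gaussian Mechanism simulates every pure differentially private mechanism

Claude

*Autonomous unpublished manuscript*

## Abstract

A standard way to release a vector sum privately is to transform the data, add Gaussian noise and transform back, with unequal shares of the privacy budget for different coordinates. I show that this recipe captures all of pure differential privacy, once each coordinate may be any low-sensitivity function chosen after the earlier noisy coordinates have been seen.

Every $\varepsilon$-differentially private mechanism can be reproduced on every dataset, within total variation distance $\beta$, by post-processing one-dimensional Gaussian Mechanisms. Together they are as private as one Gaussian Mechanism with sensitivity-to-noise ratio $O(\varepsilon\sqrt{\log(1/\beta)})$. This cost does not depend on the size of the dataset, its dimension, or the number $K$ of outputs. It follows that Gaussian noise alone, at constant cost, solves private selection with expected error $O(\log K)$, which is the bound asked for by Steinke.

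For large $K$ and $\varepsilon\le 1/\ln K$, I prove matching worst-case lower bounds using normally distributed data. The dependence on $\beta$ is optimal for $1/K\le\beta\le1/4$. At $\beta=1/4$, the optimal cost with $r$ rounds of vector queries is $\Theta(\varepsilon(\log K)^{1/(2^{r+1}-2)})$, and Laplace Mechanisms under basic composition need $\Theta(\varepsilon\log\log K)$. The simulation is not computationally efficient in general.

## 1 Introduction

Statistics computed from sensitive data can reveal a great deal about the people in it. Differential privacy limits this by requiring that no single entry has much influence on what is published. Many mechanisms meet the requirement, and they look quite different from one another. Some add noise to a sum, some select a candidate at random, and some run through a list until a noisy threshold is crossed.

The simplest of them adds Gaussian noise. Poulsen [17] studies how to get the most out of it for sums of normally distributed vectors. He views the Elliptical Gaussian Mechanism of Pagh and Lebeda [16] as a transformation of space, followed by the ordinary Gaussian Mechanism and post-processing, and he looks for the best transformation. Behind this lies a broader question: how much is lost by committing to that recipe at all?

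For pure differential privacy, I show that only a constant factor is lost at any fixed simulation error, provided that the transformation may be nonlinear and chosen one coordinate at a time. The table gives the cost of simulating an arbitrary $\varepsilon$-differentially private mechanism with $K$ outputs. Cost is the overall privacy parameter, defined in Section 3.2.

| Access to the data | Error | Optimal worst-case cost |
|---|---|---|
| One Gaussian Mechanism | $1/4$ | $\Theta(\varepsilon\sqrt{\log K})$ |
| $r$ adaptive Gaussian Mechanisms | $1/4$ | $\Theta\big(\varepsilon(\log K)^{1/(2^{r+1}-2)}\big)$ |
| Any number of them, even one-dimensional | $\beta\in[1/K,1/4]$ | $\Theta(\varepsilon\sqrt{\log(1/\beta)})$ |
| Any number of adaptive Laplace Mechanisms | $1/4$ | $\Theta(\varepsilon\log\log K)$ |

The upper bounds (Section 4) hold for every $\varepsilon>0$, and the one in the third row also holds for infinite output spaces. The lower bounds (Section 5) hold for large $K$ and $\varepsilon\le1/\ln K$.

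## 2 Definitions & Preliminaries

**The dataset** is $X=(x_1,\dots,x_n)\in\mathcal X^n$, for an arbitrary set $\mathcal X$. I write $X\sim X'$ if the two datasets differ in at most one entry. The letters $c$ and $C$ denote positive absolute constants, which may change between occurrences. Functions are assumed measurable wherever a probability is taken.

**Definition 2.1** (Sensitivity). *The $\ell_p$-sensitivity of $F:\mathcal X^n\to\mathbb R^d$ is $\sup_{X\sim X'}\|F(X)-F(X')\|_p$.*

**Definition 2.2** (Differential privacy [8]). *A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal M(X)\in S]\le e^\varepsilon\Pr[\mathcal M(X')\in S]+\delta$ for all events $S$ and all $X\sim X'$. It is $\varepsilon$-DP, or pure, if this holds with $\delta=0$.*

**Lemma 2.1.** *Let $\mathcal M$ be $\varepsilon$-DP. There are a probability measure $\nu$, a number $K\ge2$, and densities $p_X$ of $\mathcal M(X)$ with respect to $\nu$, such that for all outputs $y$ and all $X\sim X'$*
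$$0<p_X(y)\le K,\qquad p_X(y)\le e^\varepsilon p_{X'}(y).\tag{1}$$
*Any upper bound $K\ge2$ on the number of outputs works, and so does $K=\max(2,e^{\varepsilon n})$.*

*Proof.* With finitely many outputs, discard those of probability zero, which are the same for all $X$, and let $\nu$ be uniform on the rest.

In general let $\nu$ be the completed law of $\mathcal M(X_0)$ for a fixed $X_0$. Then $e^{-\varepsilon n}\le p_X\le e^{\varepsilon n}$ and (1) hold almost everywhere. The lifting theorem [14] chooses representatives of the classes in $L^\infty(\nu)$ by a linear, order-preserving map that fixes constants. For these representatives the inequalities hold everywhere. ■

**Error Measure.** An algorithm *$\beta$-simulates* $\mathcal M$ if, on every dataset $X$, its output is within total variation distance $\beta$ of $\mathcal M(X)$. It then inherits every accuracy guarantee of $\mathcal M$, with the failure probability increased by at most $\beta$.

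### 2.1 Random Variables

For $Z\sim\mathcal N(0,1)$ and $z\ge0$ I use the bound $\Pr[|Z|\ge z]\le e^{-z^2/2}$. The following standard facts are needed only for the lower bounds.

**Lemma 2.2** (Efron–Stein and bounded differences [4]). *Let the entries of $X$ be independent, and let $F$ have $\ell_2$-sensitivity at most 1. Then $\mathbb E\|F-\mathbb EF\|_2^2\le n/2$. If $F$ is real-valued, then $\mathbb Ee^{s(F-\mathbb EF)}\le e^{ns^2/8}$ for all $s$.*

**Lemma 2.3** (Poincaré inequality [3]). *Let $\theta$ have independent standard exponential coordinates, and let $f$ be smooth with bounded gradient. Then $\operatorname{Var}f(\theta)\le4\,\mathbb E\|\nabla f(\theta)\|_2^2$. There is an absolute constant $C_1\ge1$ such that $\mathbb Ee^{(f-\mathbb Ef)/C_1}\le2$ whenever $\|\nabla f\|_2\le1$ everywhere.*

**Lemma 2.4** (Data processing and duality [4]). *Let $P,Q$ be probability measures, $E$ an event and $V$ a bounded random variable. With $h_2$ the binary entropy in nats,*
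$$\mathrm{KL}(P\|Q)\ge P(E)\ln\frac1{Q(E)}-h_2(P(E)),\qquad \mathbb E_PV\le\mathrm{KL}(P\|Q)+\ln\mathbb E_Qe^V.$$

## 3 Algorithms

### 3.1 The Gaussian Mechanism and its elliptical version

The Gaussian Mechanism adds $\mathcal N(0,\sigma^2I)$ to a function of $\ell_2$-sensitivity 1. Its exact privacy guarantee was determined in [2]. The elliptical version [16] takes a unit vector $\boldsymbol b$ and adds noise of standard deviation $\sigma\Delta_j/b_j$ to a coordinate of sensitivity $\Delta_j$. For normally distributed data, [17] first rescales and clips the entries.

This approach has been developed further for sums and means [1]. It is optimal up to logarithmic factors for Gaussian data with known covariance [6], and correlated Gaussian noise is nearly optimal among unbiased mechanisms for means [15]. These results compare the error of mechanisms on one task. My aim is to reproduce the whole output distribution of an arbitrary pure mechanism.

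### 3.2 The adaptive version

---
**Algorithm 1** A Gaussian protocol

**Input:** dataset $X$ and fixed weights $b_1,\dots,b_r>0$

1. Draw randomness $\omega$, independently of $X$.
2. **for** $j=1,\dots,r$:
   - From $\omega$ and the earlier answers, choose a query $F_j:\mathcal X^n\to\mathbb R^{d_j}$ of $\ell_2$-sensitivity at most 1.
   - Receive the answer $F_j(X)+\mathcal N(0,b_j^{-2}I)$.
3. **return** a function of $\omega$ and the answers.
---

The *cost* of the protocol is $B=\|\boldsymbol b\|_2$. The protocol is *one-dimensional* if every $d_j=1$. The Elliptical Gaussian Mechanism is a one-dimensional protocol of cost $1/\sigma$ with queries fixed in advance. The mechanism of [17] is a one-round protocol of the same cost.

**Theorem 1** [7]. *Let $\Phi$ be the standard normal distribution function. A Gaussian protocol of cost $B$ is $(\varepsilon,\delta)$-DP whenever*
$$\Phi\Big(\frac B2-\frac\varepsilon B\Big)-e^{\varepsilon}\,\Phi\Big(-\frac B2-\frac\varepsilon B\Big)\le\delta,$$
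*even if $\omega$ and all answers are published.*

This is the guarantee of a single Gaussian Mechanism with $\sigma=1/B$.

A *Laplace protocol* is defined in the same way, using $\ell_1$-sensitivity and independent Laplace noise of scale $1/b_j$ in each coordinate. Its cost is $B=\|\boldsymbol b\|_1$, and it is $B$-DP by basic composition [8].

It is known that on two *fixed* neighboring datasets, a pure mechanism is a post-processing of randomized response [9], and hence of a Gaussian variable [7]. That post-processing depends on the pair, so it cannot be run on an unknown dataset. I require one protocol that works on all datasets.

### 3.3 The Exponential Mechanism

In the selection problem there are $K\ge2$ candidates $y$, each with a loss $\ell(y,X)$ of sensitivity at most 1. The error of $y$ is $\operatorname{err}(y)=\ell(y,X)-\min_{y'}\ell(y',X)$.

**Theorem 2** (McSherry and Talwar, see [8, Section 3.4]). *Choosing $y$ with probability proportional to $e^{-\varepsilon\ell(y,X)/2}$ is $\varepsilon$-DP. For $z>0$, the error exceeds $\frac2\varepsilon(\ln K+z)$ with probability at most $e^{-z}$.*

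Steinke [18] asked whether a one-dimensional Gaussian protocol of constant cost can also achieve expected error $O(\log K)$. He obtained $O(\log^{3/2}K)$ by a noisy binary search that compares the best candidates in two halves. Leeman and Manurangsi [11] combined this search with random subsets, in which one candidate stands out, and obtained $\log K\cdot(\log\log K)^{O(1)}$. These are the closest earlier results that I know of, and I use both ideas.

## 4 Pure Mechanisms

Fix an $\varepsilon$-DP mechanism $\mathcal M$, with $\nu$, $p_X$ and $K$ as in Lemma 2.1.

### 4.1 Poisson points

I use the Poisson representation of sampling from [12, 13]. Without looking at the data, draw points $(t_i,y_i,a_i)$ for $i\ge1$, from three independent sources:

- $t_1<t_2<\cdots$ form a Poisson process of rate 1;
- the *labels* $y_i$ are independent with law $\nu$;
- the *addresses* $a_i$ are independent infinite strings of fair bits.

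On dataset $X$, point $i$ is given the *time* $\tau_i(X)=t_i/p_X(y_i)$. Since $\tau_i\ge t_i/K$, only finitely many times lie below any bound.

**Lemma 4.1.** *Fix $X$ and list the points in order of time. The times form a Poisson process of rate 1, the labels are independent draws from $\mathcal M(X)$, and the addresses are independent strings of fair bits. The three sequences are independent.*

*Proof.* The points form a Poisson process of intensity $dt\,\nu(dy)\,da$. By the mapping theorem [10], substituting $t=p_X(y)\tau$ gives a Poisson process of intensity $d\tau\,p_X(y)\nu(dy)\,da$. This is a product measure, so the claim follows from the marking theorem [10]. ■

Thus any rule that picks a point by looking only at times and addresses picks a label with law exactly $\mathcal M(X)$. The rule need not find the earliest point. Liu, Chen, Özgür and Li [19] used this freedom to compress locally private mechanisms.

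For a finite string $w$, the *cell* $w$ consists of the points whose address starts with $w$. Almost surely every cell is nonempty. Define
$$m_w(X)=\max\{-\ln\tau_i(X): i\text{ in cell }w\}.$$
By (1), each $m_w$ has sensitivity at most $\varepsilon$.

### 4.2 Noise scaling

The plan is to read off the address of the earliest point. Once $h$ bits of it are known, only a fraction $2^{-h}$ of the other points still compete, and its lead on the logarithmic scale is about $h\ln2$. The next bit therefore tolerates noise of size nearly $h$. The squared weights will behave roughly like $1/h^2$, which is summable however many bits are read.

I allow several bits to be read in one round. Fix integers $0=H_0<H_1<H_2<\cdots$, finitely or infinitely many, and put
$$k_j=H_j-H_{j-1},\qquad g_j=\frac{H_{j-1}+1}{100},\qquad u_j=k_j+2\ln j+4.$$

---
**Algorithm 2** The descent

**Input:** dataset $X$, the points $(t_i,y_i,a_i)$ and the depths $H_j$

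**Output:** a string $w$

1. Let $w$ be the empty string.
2. **for** each round $j$:
   - For $v\in\{0,1\}^{k_j}$, let $G_v(X)=\max\big\{0,\ m_{wv}(X)-\max_{v'\ne v}m_{wv'}(X)\big\}$.
   - Add independent $\mathcal N\big(0,g_j^2/(8u_j)\big)$ noise to each $G_v(X)$.
   - Append to $w$ the string $v$ with the largest noisy value.
3. **return** $w$.
---

The Laplace version of the descent uses noise of scale $g_j/(2u_j)$ instead.

**Lemma 4.2.** *The descent is a Gaussian protocol with*
$$B^2\le C\varepsilon^2\sum_j\frac{u_j}{(H_{j-1}+1)^2}.\tag{2}$$
*Rounds with $k_j=1$ can be made one-dimensional. The Laplace version has cost at most $C\varepsilon\sum_ju_j/(H_{j-1}+1)$.*

*Proof.* The vector $G(X)$ has at most one nonzero coordinate, and each coordinate has sensitivity at most $2\varepsilon$. If $X\sim X'$ have different nonzero coordinates $v$ and $v'$, then
$$G_v(X)+G_{v'}(X')\le m_{wv}(X)-m_{wv'}(X)+m_{wv'}(X')-m_{wv}(X')\le2\varepsilon.$$
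So $G/(2\varepsilon)$ has sensitivity at most 1 in both $\ell_1$ and $\ell_2$. The weights are $b_j=2\varepsilon\sqrt{8u_j}/g_j$ with Gaussian noise and $b_j=4\varepsilon u_j/g_j$ with Laplace noise. This gives both cost bounds.

If $k_j=1$, only the difference of the two noisy values matters. It has the law of $m_{w1}(X)-m_{w0}(X)+\mathcal N(0,g_j^2/(4u_j))$, which is a one-dimensional query of smaller weight. ■

**Lemma 4.3.** *For every $X$, and with either kind of noise, the descent follows the address of the earliest point in all rounds with probability at least $0.9$.*

*Proof.* Let the earliest point have time $\tau^*$ and address $a^*$. Consider round $j$ and write $H=H_{j-1}$. Let $\tau'$ be the next time at which an address agrees with $a^*$ in its first $H$ bits. By Lemma 4.1, $\tau'=\tau^*+2^HE$, where $E$ and $\tau^*$ are independent standard exponentials. Since $\Pr[E/\tau^*<x]=x/(1+x)\le x$,
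$$\Pr[\ln(\tau'/\tau^*)<g_j]\le(e^{g_j}-1)2^{-H}.$$
The depths are distinct, so the total over all rounds is at most
$$\sum_{H\ge0}\big(e^{(H+1)/100}-1\big)2^{-H}=\frac{4(e^{1/100}-1)}{2-e^{1/100}}<0.05.$$

Each noise variable in round $j$ has absolute value at least $g_j/2$ with probability at most $e^{-u_j}$. The total over all coordinates and rounds is at most
$$\sum_j2^{k_j}e^{-u_j}\le e^{-4}\sum_jj^{-2}<0.05.$$

Suppose that none of these events occurs, and that $w$ is a prefix of $a^*$ at the start of round $j$. The coordinate of $G$ indexed by the next $k_j$ bits of $a^*$ is at least $\ln(\tau'/\tau^*)\ge g_j$, and all other coordinates are zero. It is still the largest after noise is added. The claim follows by induction. ■

### 4.3 Cost of the simulation

It remains to turn an address into a label and to reduce the error from a constant to $\beta$. For a parameter $\eta\in(0,1/2]$, set
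$$s=5+\ln(1/\eta),\qquad H=\big\lceil\log_2(K^2e^{4s}/\eta)\big\rceil=O(\log(K/\eta)).$$

---
**Algorithm 3** One attempt

**Input:** dataset $X$ and parameter $\eta$

**Output:** a label, or "reject"

1. Draw fresh points $(t_i,y_i,a_i)$.
2. Run the descent with $H_j=j$ for $H$ rounds, obtaining $w$.
3. Draw $Z\sim\mathcal N(0,1)$. **if** $m_w(X)+Z<-s$, **return** "reject".
4. **return** the label of the point in cell $w$ with the smallest $t_i$.
---

Step 4 does not use the data. For the analysis, let the *ideal label* be that of the point in cell $w$ with the smallest $\tau_i(X)$.

**Lemma 4.4.** *An attempt is a one-dimensional Gaussian protocol of cost at most $C\varepsilon$. For every $X$:*

1. *It accepts with probability at least $1/2$.*
2. *Given that it accepts, the ideal label has law $\mathcal M(X)$.*
3. *The probability that it accepts and returns a label other than the ideal one is at most $\eta$.*

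*Proof.* By (2), the descent has squared cost at most $C\varepsilon^2\sum_{j\ge1}(5+2\ln j)/j^2\le C\varepsilon^2$. Step 3 is one more query, of weight $\varepsilon$.

For part 1, suppose that the descent follows the earliest point. Then $m_w=-\ln\tau^*$, so rejection requires $\ln\tau^*>2$ or $Z<-3$. These events have total probability below $0.1$. Lemma 4.3 now gives the claim.

For part 2, the string $w$, the decision to accept, and the rank in time of the ideal point are all functions of the times, the addresses and the noise. By Lemma 4.1, the sequence of labels is independent of these.

For part 3, we have $\Pr[Z>s]\le\eta/2$. If $Z\le s$ and the attempt accepts, then $m_w\ge-2s$. The ideal point then has $\tau_i\le e^{2s}$, and so $t_i\le Ke^{2s}$. If step 4 chooses another point, there are two points with $t_i\le Ke^{2s}$ whose addresses share their first $H$ bits. The expected number of such pairs is $\frac12(Ke^{2s})^22^{-H}\le\eta/2$. ■

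This gives the main theorem.

**Theorem 3.** *Let $\mathcal M$ be any $\varepsilon$-DP mechanism and let $0<\beta\le1/2$. There is a one-dimensional Gaussian protocol that $\beta$-simulates $\mathcal M$ at cost*
$$B\le C\varepsilon\sqrt{\ln(1/\beta)}.$$
*It makes $O(\log(1/\beta)\log(K/\beta))$ queries, with $K$ as in Lemma 2.1.*

*Proof.* Run $R=\lceil\log_2(2/\beta)\rceil$ independent attempts with $\eta=\beta/(2R)$. Return the label from the first accepted attempt, or a fixed output if all reject. The squared cost is at most $C\varepsilon^2R$, and there are $R(H+1)$ queries.

All attempts reject with probability at most $2^{-R}\le\beta/2$. Given that some attempt accepts, the ideal label of the first such attempt has law $\mathcal M(X)$. The returned label differs from it with probability at most $R\eta=\beta/2$. ■

**Corollary 4.1** (Exact simulation). *If infinitely many queries and a random number of attempts are allowed, every $\varepsilon$-DP mechanism can be simulated exactly by one-dimensional Gaussian queries with $\mathbb E[B^2]\le C\varepsilon^2$.*

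*Proof.* Run the descent with $H_j=j$ for all $j\ge1$, which has squared cost at most $C\varepsilon^2$. If the resulting infinite string is the address of a point, return its label. Addresses are almost surely distinct, so this is well defined. Otherwise start again with fresh points.

Each run succeeds with probability at least $0.9$ by Lemma 4.3. The choice of point depends only on times, addresses and noise, so its label has law $\mathcal M(X)$ by Lemma 4.1. ■

The simulation also keeps the square-root growth known from advanced composition.

**Corollary 4.2** (Composition). *Let $0<\beta\le1/2$. An adaptive composition of $k$ mechanisms, each $\varepsilon$-DP with finitely many outputs, can be $\beta$-simulated by a one-dimensional Gaussian protocol of cost at most $C\varepsilon\sqrt{k+\ln(1/\beta)}$.*

*Proof.* Run $R=\lceil4k+8\ln(2/\beta)\rceil$ attempts with $\eta=\beta/(2R)$ and a common bound $K$. Move to the next mechanism after each acceptance, and use constant queries once all $k$ are done.

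The number of acceptances needed is at most $R/4$. By part 1 of Lemma 4.4 and Hoeffding's inequality, the attempts run out with probability at most $e^{-R/8}\le\beta/2$. With ideal labels and unlimited attempts, the outputs would have exactly the right joint law. Using the returned labels instead adds at most $R\eta=\beta/2$. ■

### 4.4 Selection

A bound on the expected error must also cover the cases where the simulation fails. I handle these with a sequence of increasingly cheap backups.

**Theorem 4.** *For every selection problem with $K\ge2$ candidates and every $B>0$, there is a one-dimensional Gaussian protocol of cost at most $B$ whose expected error is at most $C\ln K/B$ on every dataset.*

*Proof.* Let $\varepsilon=cB$. For $j=1,\dots,J$ put
$$\varepsilon_j=2^{-j}\varepsilon,\qquad A_j=\frac2{\varepsilon_j}(\ln K+j\ln4).$$
In stage $j$, use Theorem 3 to $4^{-j}$-simulate the Exponential Mechanism with parameter $\varepsilon_j$, obtaining a candidate $Y_j$. Then query $\operatorname{err}(Y_j)$, which has sensitivity at most 2, with noise $Z_j/\varepsilon_j$, where $Z_j\sim\mathcal N(0,1)$. The stage passes if the answer is at most $2A_j$.

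Return the candidate from the first stage that passes. If none passes, return a minimizer of $\ell(\cdot,X_0)$ for a fixed dataset $X_0$. Its error is at most $2n$. The squared cost is at most $C\sum_jj\varepsilon_j^2\le C\varepsilon^2$, which is at most $B^2$ for small enough $c$.

By Theorem 2, stage $j$ fails with probability at most
$$4^{-j}+4^{-j}+\Pr[Z_j>\varepsilon_jA_j]\le3\cdot4^{-j}.$$
So all stages before $j$ fail with probability at most $12\cdot4^{-j}$, and this event is independent of $Z_j$. If stage $j$ passes, then $\operatorname{err}(Y_j)\le2A_j+|Z_j|/\varepsilon_j$. The expected error is therefore at most
$$\sum_{j\ge1}12\cdot4^{-j}\Big(2A_j+\frac1{\varepsilon_j}\Big)+6n\,4^{-J}.$$
For $J$ large enough this is at most $C\ln K/\varepsilon$. ■

This gives the bound asked for in [18] and removes the $\log\log K$ factors of [11].

The same holds if all $k$ queries must have the same variance $k$. Start from a protocol with $r$ queries and $B^2\le1/2$, and set $k=2r$. Repeat query $j$ exactly $\lceil kb_j^2\rceil$ times, average the answers, and add noise to bring the variance up to $b_j^{-2}$. This uses at most $k$ queries.

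### 4.5 Fewer rounds, and Laplace noise

**Theorem 5.** *Let $\mathcal M$ be $\varepsilon$-DP with at most $K$ outputs, where $K\ge16$. Then $\mathcal M$ can be $\frac14$-simulated*

1. *for every $r\ge1$, by an $r$-round Gaussian protocol of cost at most $C\varepsilon(\ln K)^{1/(2^{r+1}-2)}$;*
2. *by a Laplace protocol of cost at most $C\varepsilon\ln\ln K$.*

*Proof.* Run one descent to a depth $H_r\ge8\log_2K$, and return the label of the point with the smallest $t_i$ in the final cell.

The earliest point has a label with law $\mathcal M(X)$, and its value $t^*$ is at most $K\tau^*$. Given this point, the others form the original Poisson process restricted to times above $\tau^*$. So the expected number of other points that have $t_i<t^*$ and share its first $H_r$ address bits is at most
$$2^{-H_r}\,\mathbb E[K\tau^*]=K2^{-H_r}<0.01.$$
Together with Lemma 4.3, this shows that the error is below $1/4$.

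For part 1, take $A=\lceil(\log_2K)^{1/(2^r-1)}\rceil$ and $H_j=2^{j+2}A^{2^j-1}$ for $j\ge1$. Then $H_r\ge8\log_2K$ and $u_j\le2H_j$. Also $H_1=8A$, and $H_j/H_{j-1}^2=2^{-j}A$ for $j\ge2$. So the sum in (2) is at most $17A$.

For part 2, take $H_j=2^{j+2}$ for $j\ge1$ and $r=1+\lceil\log_2\log_2K\rceil$. Each round has $u_j/(H_{j-1}+1)\le16$, so Lemma 4.2 bounds the cost by $C\varepsilon r$. ■

## 5 Optimality on Gaussian Data

One example shows that Theorems 3 and 5 are tight. Let $K$ exceed a large absolute constant, let $0<\varepsilon\le1/\ln K$, and set
$$n=\lceil200\ln K/\varepsilon\rceil,\qquad \lambda=n/\ln K.$$
Then $\sqrt n\le\lambda\le201/\varepsilon$.

Entries lie in $\mathbb R^K$. Let $f_y(X)$ count the entries whose coordinate $y$ is positive. Let $\mathcal M^*$ choose $y\in\{1,\dots,K\}$ with probability proportional to $e^{\varepsilon f_y(X)/2}$. It is $\varepsilon$-DP by Theorem 2.

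Draw independent standard exponentials $\theta_1,\dots,\theta_K$, put $\boldsymbol\mu=\theta/\ln K$, and draw the entries independently from $\mathcal N(\boldsymbol\mu,I)$. Let $\pi$ be the resulting law of $X$. An output $y$ is a *hit* if $\mu_y\ge1/2$, and a *miss* otherwise.

**Lemma 5.1.** *$\mathcal M^*$ misses with probability at most $1/K$. An output independent of $\boldsymbol\mu$ hits with probability $K^{-1/2}$.*

*Proof.* We have $\Pr[\mu_y\ge z]=K^{-z}$, which proves the second claim. It also shows that some coordinate has mean at least $3/4$, except with probability $e^{-K^{1/4}}$.

By Hoeffding's inequality, all $f_y$ are within $0.02n$ of $n\Phi(\mu_y)$, except with probability $2Ke^{-0.0008n}$. Since $\Phi(3/4)-\Phi(1/2)>0.08$, every miss then has a count at least $0.04n$ below the largest. A miss is then chosen with probability at most $Ke^{-0.02\varepsilon n}\le K^{-3}$. As $n\ge200\ln^2K$, the three probabilities add up to at most $1/K$ for large $K$. ■

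The next lemma says that a query of low sensitivity varies little under $\pi$. Its proof, in Appendix A, combines Lemma 2.3 with the fingerprinting calculation behind many lower bounds for private estimation and selection [5, 20].

**Lemma 5.2.** *If $F$ has $\ell_2$-sensitivity at most 1, then $\mathbb E_\pi\|F-\mathbb E_\pi F\|_2^2\le5\lambda^2$. If $F$ is also real-valued, then $\mathbb E_\pi\exp\big((F-\mathbb E_\pi F)/(C_1\lambda)\big)\le e$.*

**Theorem 6.** *Let $K$ and $\varepsilon$ be as above. Suppose that a protocol of cost $B$, with queries of any dimension, $\beta$-simulates $\mathcal M^*$ for some $\beta\le1/4$.*

1. *If it is a Gaussian protocol, then $B\ge c\,\varepsilon\sqrt{\ln\frac1{\beta+1/K}}$.*
2. *If it is a Gaussian protocol with $r$ rounds, then $B\ge c\,\varepsilon(\ln K)^{1/(2^{r+1}-2)}$.*
3. *If it is a Laplace protocol, then $B\ge c\,\varepsilon\ln\ln K$.*

*Proof.* Let $P$ be the joint law of $\boldsymbol\mu$, $X$, $\omega$ and the answers. Define $Q$ in the same way, except that answer $j$ is centered at $\mathbb E_\pi F_j$ instead of $F_j(X)$. This expectation is over a fresh dataset, with the query held fixed.

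Under $Q$, the queries, the answers and the output are independent of $(\boldsymbol\mu,X)$. By Lemma 5.1,
$$P(\text{miss})\le\beta+1/K\le1/2,\qquad Q(\text{hit})\le K^{-1/2}\le0.01.\tag{3}$$
Write $D_j=b_j(F_j(X)-\mathbb E_\pi F_j)$.

*Part 1.* By the chain rule and Lemma 5.2,
$$\mathrm{KL}(Q\|P)=\frac12\sum_j\mathbb E_Q\|D_j\|_2^2\le\frac52\lambda^2B^2.$$
Lemma 2.4, applied to the event of a miss, gives
$$\mathrm{KL}(Q\|P)\ge0.99\ln\frac1{\beta+1/K}-0.06\ge\frac12\ln\frac1{\beta+1/K}.$$
The claim follows from $\lambda\le201/\varepsilon$. We also obtain $\lambda B\ge\sqrt{(\ln2)/5}>1/3$.

*Part 2.* Let $\kappa=(3+C_1)\lambda B$, so that $\kappa\ge1$. For a fixed query, $\|F_j-\mathbb E_\pi F_j\|_2$ has sensitivity at most 1 and mean at most $3\lambda$. Lemma 5.2 and Markov's inequality give
$$Q\big(\|D_j\|_2>\kappa(1+z)\big)\le e^{-z}\qquad(z\ge0).\tag{4}$$

Let $L_j$ be the log-likelihood ratio of $P$ to $Q$ after $j$ rounds. Then $L_0=0$ and
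$$L_j=L_{j-1}+\tfrac12\|D_j\|_2^2+\|D_j\|_2\,\xi_j,$$
where $\xi_j$ is standard normal under $P$. Define $h_j=(29\kappa^2)^{2^j-1}$, so that $h_0=1$ and $h_j=29\kappa^2h_{j-1}^2$.

Fix $j$ and write $h=h_{j-1}$. The vector $D_j$ is determined by $X$, $\omega$ and the first $j-1$ answers. So (4) gives
$$P\big(L_{j-1}\le h,\ \|D_j\|_2>5\kappa h\big)\le e^he^{-4h}=e^{-3h}.$$
Also $P(\xi_j>3h)\le e^{-3h}$. If $L_{j-1}\le h$ and neither event occurs, then
$$L_j\le h+12.5\kappa^2h^2+15\kappa h^2\le h_j.$$
Hence $P(L_r>h_r)\le2\sum_{j\ge0}e^{-3h_j}\le1/8$. By (3),
$$\tfrac12\le P(\text{hit})\le\tfrac18+e^{h_r}K^{-1/2}.$$
For large $K$ this forces $h_r\ge\frac14\ln K$. Thus $29\kappa^2\ge\frac14(\ln K)^{1/(2^r-1)}$, which proves the claim.

*Part 3.* The divergence between two unit Laplace distributions at distance $z$ is $\psi(z)=|z|+e^{-|z|}-1$. This function is 1-Lipschitz and at most $z^2/2$.

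Let $I_j$ be $\mathrm{KL}(P\|Q)$ after $j$ rounds, and let $\Psi_j$ be the sum of $\psi$ over the coordinates of $D_j$. The chain rule gives $I_j=I_{j-1}+\mathbb E_P\Psi_j$, with $I_0=0$.

For a fixed query, $\Psi_j$ has sensitivity at most $b_j$, because $F_j$ has $\ell_1$-sensitivity at most 1. The $\ell_2$-sensitivity of $F_j$ is also at most 1, so $\mathbb E_\pi\Psi_j\le\frac52\lambda^2b_j^2$ by Lemma 5.2.

Apply Lemma 2.4 to the laws after $j-1$ rounds, with $V=(\Psi_j-\mathbb E_\pi\Psi_j)/(C_1\lambda b_j)$. Lemma 5.2 gives $\mathbb E_Qe^V\le e$, so
$$\mathbb E_P\Psi_j\le\tfrac52\lambda^2b_j^2+C_1\lambda b_j(1+I_{j-1}).$$
It follows that $1+I_j\le(1+I_{j-1})e^{C\lambda b_j}$, and hence $\mathrm{KL}(P\|Q)\le e^{C\lambda B}$. On the other hand, (3) and Lemma 2.4 give $\mathrm{KL}(P\|Q)\ge\frac14\ln K-\ln2$. Taking logarithms proves the claim. ■

The proof uses only the probability of a miss. The bounds therefore apply to every protocol that finds a coordinate of large mean this reliably, whether or not it imitates $\mathcal M^*$.

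## 6 Discussion & Future work

The upper and lower bounds describe the same effect. A protocol that has learned $h$ bits can find a query whose signal is about $h$. At a cost of order $\varepsilon$, such a signal carries about $h^2$ new bits through Gaussian noise, but only about $h$ through Laplace noise. Doubling $h$ therefore becomes cheaper and cheaper in the first case, and always costs the same in the second. This is why Gaussian noise simulates pure privacy with constant overhead, while Laplace noise under basic composition does not.

Adaptivity is necessary, but very little is needed. In the range of Theorem 6, constant overhead at error $1/4$ takes $\log_2\ln\ln K\pm O(1)$ rounds of vector queries. Two rounds already reduce the overhead from $(\log K)^{1/2}$ to $(\log K)^{1/6}$.

The main question I leave open is whether every mechanism satisfying the guarantee of Theorem 1 can be simulated, to constant error, by a Gaussian protocol of cost $O(B)$. Corollary 4.2 covers compositions of pure mechanisms, but the construction relies on the pointwise bound (1).

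### 6.1 Limitations

The queries are general functions of low sensitivity, and need not be sums over the entries. Evaluating them requires the densities of $\mathcal M$ and a maximum over many outputs, so it need not be efficient. The constants are large and I have not optimized them.

The lower bounds assume $\varepsilon\le1/\ln K$ and weights fixed in advance. For larger $\varepsilon$ I do not know whether the table is tight.

Theorem 3 does not extend to all $(\varepsilon,\delta)$-DP mechanisms. A thresholded noisy histogram can report the common value of $n=O(\log(1/\delta)/\varepsilon)$ identical entries, however large the number $K$ of possible values. A Gaussian protocol has divergence at most $n^2B^2/2$ between any two datasets, so by Fano's inequality it needs $B\ge c\sqrt{\ln K}/n$ to do the same for large $K$.

## 7 Conclusion

Transforming the data and dividing Gaussian noise unequally among the coordinates was introduced as a way to improve private vector sums. When the coordinates are arbitrary low-sensitivity functions chosen adaptively, the same method reproduces every pure differentially private mechanism within error $\beta$ at cost $O(\varepsilon\sqrt{\log(1/\beta)})$. It also matches the selection error of the Exponential Mechanism up to a constant. For large $K$ and small $\varepsilon$, a single example with normally distributed data shows that the bounds in the table of Section 1 cannot be improved.

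## Appendix

### A Proof of Lemma 5.2

*Proof.* Any two values of $F$ are within distance $n$, so $F$ is bounded. Let $\bar F(\theta)=\mathbb E[F(X)\mid\theta]$ and $z_{i,y}=x_{i,y}-\mu_y$. Differentiating the normal density gives
$$\frac{\partial\bar F}{\partial\theta_y}=\frac1{\ln K}\sum_{i=1}^n\mathbb E[F(X)\,z_{i,y}\mid\theta].$$

Fix $\theta$ and $i$, and let $\varphi(x_i)$ be the expectation of $F$ over the other entries. Any two values of $\varphi$ are within distance 1. The variables $z_{i,1},\dots,z_{i,K}$ are centered, orthonormal functions of $x_i$. Bessel's inequality, applied to each coordinate of $F$, gives
$$\sum_y\big\|\mathbb E[Fz_{i,y}\mid\theta]\big\|_2^2\le\mathbb E\big[\|\varphi-\bar F\|_2^2\,\big|\,\theta\big]\le1.$$
By the triangle inequality over $i$, the Jacobian of $\bar F$ has Frobenius norm at most $n/\ln K=\lambda$.

Applying Lemma 2.3 to each coordinate of $\bar F$ and summing gives $\mathbb E\|\bar F-\mathbb E\bar F\|_2^2\le4\lambda^2$. Given $\theta$ the entries are independent, so Lemma 2.2 gives $\mathbb E\|F-\bar F\|_2^2\le n/2\le\lambda^2$. Adding the two proves the first claim.

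If $F$ is real-valued, then $\bar F/\lambda$ has gradient of norm at most 1. Apply Lemma 2.2 conditionally on $\theta$, and then Lemma 2.3:
$$\mathbb E_\pi\exp\Big(\frac{F-\mathbb E_\pi F}{C_1\lambda}\Big)\le\exp\Big(\frac n{8C_1^2\lambda^2}\Big)\,\mathbb E\exp\Big(\frac{\bar F-\mathbb E\bar F}{C_1\lambda}\Big)\le2e^{1/8}<e.$$
■
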